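# The trade-off between first-stage nodes and disjunctive terms in ancestral Benders' decomposition with general-integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** The ancestral Benders' cutting plane algorithm of Qi and Sen branches on first-stage variables and convexifies the recourse problems with multi-term disjunctions. This paper determines how far the number of leaves and the number of terms can be reduced together, if convexification must be exact after finitely many cuts. We consider $n$ recourse variables in $\{0,\dots,U\}$, each tied to a first-stage variable, along with binary and continuous recourse variables. Branching is on single variables, no variables are added, and the number of cuts is unrestricted. For fixed $U$ and every limit $t\ge2$ on the number of terms, we find the worst-case number of leaves up to a factor $e^{O(\sqrt n)}$. For $U=5$ the answer, up to polynomial factors, is $3^n(2/3)^{t-1}$ when $t\le n+1$. For larger $t$ it is $\max\{1,2^n/\sqrt t\}$ if the terms are boxes, and $\max\{1,2^n/t\}$ if they are arbitrary convex sets. One tree attains the bound for all instances and scenarios, and a one-scenario instance of polynomial size needs that many leaves merely to prove optimality. For $U=5$, the lower bound for box terms survives, up to a factor $e^{o(n)}$, when every integer variable may be branched on and all split cuts are allowed.

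**Keywords** Two-stage stochastic mixed-integer programs · Multi-term disjunctions · Finite convergence · Branch-and-cut lower bounds

**Mathematics Subject Classification** 90C15 · 90C11 · 90C57

## 1 Introduction

Disjunctive decomposition solves a stochastic mixed-integer program (SMIP) by strengthening a linear relaxation of each recourse problem [19]. For binary recourse, it rests on Balas' theorem that finitely many cuts from two-term disjunctions give the convex hull [2]. For general integers, Owen and Mehrotra [17] showed that such cuts reach the hull in the limit, but not always finitely. Chen et al. [4] restored finiteness with disjunctions formed by the leaves of a tree. The ancestral Benders' cutting plane (ABC) algorithm of Qi and Sen [18] places these disjunctions inside a first-stage branch-and-bound (B&B) search, in which each node inherits the cuts of its ancestors.

The ABC algorithm therefore grows two kinds of trees, and the tables in [18] report the sizes of both. The first-stage tree determines the number of master problems. A second-stage tree determines the size of a cut generation linear program. One would like to keep the second kind small, and to compensate with a moderate amount of first-stage branching. We determine how much branching this takes.

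The closest earlier work concerns pure cutting plane methods. Cook et al. [5] gave a problem that no finite sequence of split cuts solves. Li and Richard [16] and Dash and Günlük [8] extended it to $(n-1)$-branch split cuts. Del Pia and Weismantel [10] and Del Pia [9] characterized finite convergence through lattice-free polyhedra. Jörg [15] obtained finite convergence with general multi-term disjunctions, and Dash et al. [7] proved an exponential lower bound for obtaining a facet as a single multi-branch split cut. Exponential bounds on tree size are known for B&B [6, 11, 14], and Basu et al. [3] compare the sizes of branching and cutting plane proofs. In our setting cuts cost nothing and may have any finite rank. To our knowledge, matching bounds on tree size as a function of the number of terms have not appeared before.

Let $Q=[0,U]^n$, and consider

$$\min\{c^\top x+\mathbf E[f(x,\tilde\omega)] : x\in Q\cap\mathbb Z^n\},\tag{1}$$

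$$f(x,\omega)=\min\{q(\omega)^\top(y,v,z) : (x,y,v,z)\in P(\omega),\ y\in Q\cap \mathbb Z^n,\ v\text{ binary}\}.\tag{2}$$

We use two assumptions.

- **A1** There are finitely many scenarios. Each $P(\omega)$ is a polytope whose description includes the variable bounds and any first-stage constraints.
- **A2** The description of $P(\omega)$ includes $|y_i-x_i|\le 1/2$ for $i=1,\dots,n$.

Without A2, first-stage branching may be of no help at all (Corollary 1). Assumption A2 describes the favorable case in which it acts directly on the general-integer recourse variables.

Our main result, Theorem 1, gives the number of leaves needed for exact convexification under A1–A2, for every fixed $U$. Table 1 shows the case $U=5$, which is the range of the general-integer variables in the experiments of [18].

**Table 1** Worst-case number of leaves for $U=5$, up to factors polynomial in $n$

| Number of terms | Terms are boxes | Terms are convex sets |
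|---|---|---|
| $2\le t\le n+1$ | $3^n(2/3)^{t-1}$ | $3^n(2/3)^{t-1}$ |
| $t>n+1$ | $\max\{1,\,2^n/\sqrt t\}$ | $\max\{1,\,2^n/t\}$ |

Thus $n+1$ terms lower the base of the exponential from 3 to 2, and any further decrease takes exponentially many terms.

Section 2 describes the class of methods and an obstruction to their termination. Section 3 determines the number of terms needed on a single box. Section 4 derives the trade-off, and extends the lower bound for $U=5$ to branch-and-cut with split cuts. Section 5 gives examples. Constants in $O(\cdot)$ depend only on $U$.

## 2 Ancestral derivations

A *box* is a product of intervals with integer endpoints. The *integer part* of a point is its vector of integer-constrained coordinates, whether or not their values are integral. A *derivation* for the deterministic equivalent of (1) has three ingredients.

(a) A finite tree partitions $Q\cap\mathbb Z^n$ into boxes by branchings $x_i\le j$ or $x_i\ge j+1$.

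(b) The *current relaxation* at a node consists of the original linear constraints, the bounds of the node, the cuts of its ancestors, and the cuts added so far at the node.

(c) Finitely many cuts are added at each node. A *$t$-term disjunction* is a family of at most $t$ convex sets, called terms, that cover the integer parts of the node's feasible solutions. A *cut* from it is a linear inequality satisfied by every point of the current relaxation whose integer part lies in some term.

We speak of a *variable disjunction* when all terms are boxes, and of a *convex disjunction* in general. Throughout, $t\ge2$. A derivation *proves optimality* if the LP bound at every leaf is at least the optimal value.

Benders' cuts are LP consequences of the scenario relaxations. Hence a terminating run of the ABC algorithm gives a derivation that proves optimality, provided that its tolerance is zero and its initial bound $-M$ is no stronger than the LP bound. This holds for either convexification scheme of [18], and for any rule for choosing nodes, branching variables and valid disjunctions.

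Our lower bounds apply to all derivations. Our upper bounds use only disjunctions on the recourse variables of one scenario. Their variable disjunctions consist of all leaves of a B&B tree. They use the full family of cuts in (c), so the first-stage multipliers may differ between terms.

The following obstruction is the argument of Cook et al. [5], in the general form that underlies [8–10]. We write $\operatorname{ri}$ for the relative interior.

**Proposition 1** *Fix a leaf. Let $K$ be a polytope each of whose vertices is the integer part of a zero-cost feasible solution of that leaf. Suppose that the original LP relaxation has a point of negative cost with integer part in $K$. If every disjunction used on the path to the leaf has a term that meets $\operatorname{ri}K$, then the LP bound at the leaf is negative.*

*Proof* Take the cuts on the path in order. Let $R$ be the set of points of the original relaxation that have integer part in $K$ and satisfy the cuts taken so far. These points satisfy all branching constraints on the path. Cuts preserve feasible solutions, so by convexity $R$ has a zero-cost point over every point of $K$.

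Suppose that $R$ has a point of negative cost over $\zeta_0\in K$. Every $\zeta\in\operatorname{ri}K$ equals $\lambda\zeta_0+(1-\lambda)\zeta_1$ for some $\zeta_1\in K$ and $0<\lambda\le1$. Hence $R$ has a point of negative cost over $\zeta$. Choose $\zeta$ in a term of the next disjunction. That point then satisfies the next cut, and induction completes the proof. ∎

## 3 Convexification on a single box

For a box $B$ whose $i$th side contains $s_i$ integers, define

$$a(B)=|\{i:s_i\ge3\}|,\qquad b(B)=|\{i:s_i\ge4\}|,\qquad \nu(B)=\prod_i\max\{1,s_i-2\}.$$

Binary variables affect none of these quantities.

### 3.1 Convexification face by face

We use induction on faces, as in [2, 9]. Once the boundary of a face has been convexified, each of its facets can serve as a single term.

**Proposition 2** *Let $P$ be a polytope whose integer parts lie in a box $B$ with parameters $a,b,\nu$. Finitely many cuts turn $P$ into its mixed-integer hull, using any one of the following families:*

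1. *variable disjunctions with $\max\{2,a+1\}$ terms, provided that $b=0$;*
2. *variable disjunctions with $\max\{2,\nu+2a\}$ terms;*
3. *convex disjunctions with $\max\{2,2^b+2(a-b)\}$ terms.*

*Proof* Let $P'$ be the current relaxation. For a face $F$ of $B$, let $P'_F$ be the set of its points with integer part in $F$. Call $F$ *finished* if $P'_F$ equals the convex hull $H_F$ of the feasible points over $F$. Vertices of $B$ are finished from the start, and finished faces remain so. It suffices to finish a face $F$ all of whose proper faces are finished.

Take one inequality $\pi^\top\xi\ge\pi_0$ from a finite description of $H_F$, using $0\ge1$ if $H_F$ is empty. Let $S$ be the set of integer parts of points of $P'_F$ that violate it. Then $S$ contains no integer point and meets no proper face of $F$. By Fourier–Motzkin elimination, $S$ is the solution set of finitely many weak and strict linear inequalities.

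We cover the integer points of $F$ by polytopes that avoid $S$. If a free coordinate of $F$ takes only two integer values, its two facets suffice. Otherwise we proceed as follows in the three cases.

1. The center $p$ of $F$ is integral, so it violates an inequality $\alpha^\top y\le\beta$ or $\alpha^\top y<\beta$ of $S$. Branch on each free coordinate in turn. Continue in the child $y_i\ge p_i$ if $\alpha_i\ge0$, and in the child $y_i\le p_i$ otherwise. Each other child lies in a facet of $F$. The last box satisfies $\alpha^\top y\ge\alpha^\top p$, so it avoids $S$. There are at most $a+1$ leaves.

2. Branch off the two extreme values of each free coordinate. This gives at most $2a$ leaves, each in a facet. Split the remaining box into its at most $\nu$ integer points.

3. Take both facets for each free coordinate with three values. The uncovered integer points lie in a slice of dimension at most $b$. Doignon's theorem [12] states that a finite family of convex sets in $\mathbb R^b$ with no common integer point has such a subfamily with at most $2^b$ members. Hence there are at most $2^b$ inequalities of $S$ such that each integer point of the slice violates one of them. For each of these, take the convex hull of the integer points of the slice that violate it.

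Regard the terms as constraints on the free coordinates only, so that they cover all integer points of $B$. Let $P''$ be the convex hull of the points of $P'$ whose integer parts lie in a term. It is a polytope, and so it is obtained by finitely many cuts.

Since $F$ is a face of $B$, each point of $P''_F$ is a convex combination of points of $P'_F$ lying over terms. All of these satisfy $\pi^\top\xi\ge\pi_0$. Repeating this for the other inequalities of $H_F$ finishes $F$. ∎

### 3.2 Recourse problems that need many terms

For $p\in Q\cap\mathbb Z^n$, an index $h$ and a set $J\subseteq\{1,\dots,n\}$, put $u=y-p$ and define

$$\begin{aligned}
g_1(y)&=\max\Big\{\sum_i u_i,\ -1-\sum_i u_i\Big\},\\
g_2(y)&=\max\Big\{\sum_i u_i,\ -1-u_1,\ \dots,\ -1-u_n\Big\},\\
g_3(y)&=\max\Big\{|u_h|-1,\ \sum_{i\in J}\Big(\Big|u_i-\frac{u_h+1}{2}\Big|-\frac12\Big)\Big\}.
\end{aligned}\tag{3}$$

Let $\mathcal G$ be the family of all these convex functions. Each is nonnegative at integer points. For $g_2$, either some $u_i\le-1$ or all $u_i\ge0$. For $g_3$, either $|u_h|\ge1$, or $u_h=0$ and every summand is nonnegative.

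The function $g_1$ is a variant of Jeroslow's example [14], and $g_2$ describes the simplex of [5, 16]. The function $g_3$ places the cross-polytope used in [6, 11] in the middle of a prism with integral ends. The midpoint argument below is also from that line of work. For $|J|=2$, the prism is the parallelepiped in the classification of [1].

**Proposition 3** *Let $B\subseteq Q$ be a box, and suppose that one of the following holds:*

$$\text{(i) } t<\nu(B)/(nU),\qquad \text{(ii) } t<a(B)+1,\qquad \text{(iii) } t<2^{b(B)-2}.$$

*Then there are $g\in\mathcal G$ and an integral polytope $K\subseteq B$ such that $g=0$ at the vertices of $K$ and $g<0$ on $\operatorname{ri}K$. Moreover, every cover of $B\cap\mathbb Z^n$ by $t$ boxes in case (i), or by $t$ convex sets in cases (ii) and (iii), has a member that meets $\operatorname{ri}K$.*

*Proof* Let $A=\{i:s_i\ge3\}$. Fix the other coordinates at integer values to obtain a box $B'\subseteq B$. Call the $\nu(B)$ integer points of $\operatorname{ri}B'$ *inner*. In each case we exhibit more than $t$ integer points such that a term containing two of them meets $\operatorname{ri}K$.

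(i) The coordinate sum takes at most $nU$ values on inner points. Hence more than $t$ inner points have the same sum. Let $p$ be one of them, and take $g=g_1$ and

$$K=\Big\{y\in B':-1\le\sum_i u_i\le0\Big\}.$$

This polytope is integral by total unimodularity. If $y\ne y'$ are inner points with the same sum as $p$, then $y'_i<y_i$ for some $i$. A box containing both contains $y-e_i/2$, which lies in $\operatorname{ri}K$.

(ii) Let $p$ be any inner point, and take $g=g_2$ and

$$K=\Big\{y\in B':\|u\|_\infty\le1,\ \sum_i u_i\le0\Big\}.$$

This polytope is integral for the same reason. Consider the $a(B)+1$ points $p$ and $p-e_i$, $i\in A$. The midpoint of any two has $\|u\|_\infty<1$ and $\sum_i u_i<0$, so it lies in $\operatorname{ri}K$.

(iii) Among the coordinates with $s_i\ge4$, choose $h$ and a set $J\not\ni h$ of even size $k\ge b(B)-2$. Choose $p\in B\cap\mathbb Z^n$ so that $[p_i-1,p_i+2]$ lies in the $i$th side of $B$ for all $i\in J\cup\{h\}$. The polytope

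$$C=\{d\in[-1,1]^J:\|d\|_1\le k/2\}$$

is integral, because its intersection with each orthant is. Take $g=g_3$ and

$$K=\Big\{y:\ |u_h|\le1,\quad u_J-\tfrac{u_h+1}{2}\mathbf 1\in C,\quad u_i=0\text{ for } i\notin J\cup\{h\}\Big\}.$$

In the coordinates $(u_h,u_J)$, this is the convex hull of $\{-1\}\times C$ and $\{1\}\times(C+\mathbf 1)$. So $K$ is integral and lies in $B$.

Consider the $2^k$ points of $K$ with $u_h=0$ and $u_J\in\{0,1\}^J$. At the midpoint of two of them, the entries of $u_J-\frac12\mathbf 1$ belong to $\{0,\pm\frac12\}$, and at least one is zero. This vector is interior to $C$, so the midpoint lies in $\operatorname{ri}K$.

In all three cases, (3) gives $g\le0$ on $K$ and $g<0$ on $\operatorname{ri}K$. Since $g\ge0$ at integer points, $g$ vanishes at the vertices of $K$. ∎

For a first-stage box $B$, let

$$\mathcal Z(B,\omega)=\{(x,y,v,z)\in P(\omega): x\in B,\ y\text{ and }v\text{ integral}\}.$$

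Here $x$ is continuous, as it is in the cut generation of [18].

**Corollary 1** *Under A1 alone, let $t^*\ge2$ be the least number of terms with which finitely many cuts always give $\operatorname{conv}\mathcal Z(Q,\omega)$.*

- *For either kind of disjunction, $t^*=2$ if $U=1$, and $t^*=n+1$ if $U=2$.*
- *For $U\ge3$ and variable disjunctions, $(U-1)^n/(nU)\le t^*\le (U-1)^n+2n$.*
- *For $U\ge3$ and convex disjunctions, $2^{n-2}\le t^*\le2^n$.*

*For $t\ge2$ below the stated lower bound, some instance has no derivation that proves optimality, whatever the first-stage tree.*

*Proof* The upper bounds follow from Proposition 2. For the lower bounds, take $g$ and $K$ from Proposition 3 with $B=Q$. Let $c=0$, and let the single recourse problem be $\min\{z:z\ge g(y),\ y\in Q\cap\mathbb Z^n\}$, with a large upper bound on $z$. Its value is 0. Apply Proposition 1 to $\{\bar x\}\times K$, where $\bar x$ is an integer point of any leaf. ∎

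The case $U=1$ is Balas' theorem, and the upper bound $2^n$ is known [12, 15].

## 4 Trading first-stage nodes for terms

### 4.1 Partitions under a budget

Propositions 2 and 3 show that a limit on the number of terms acts as a multiplicative budget on the sides of each leaf. We now count the leaves that such a budget requires.

A *weight* is a nondecreasing function $w$ on $\{1,\dots,U+1\}$ with $w(1)=1$ and values in $\{1,\dots,U+1,\infty\}$. The weight of a box is $\prod_iw(s_i)$. Let $\Theta=\log_2(U+1)$. For $T\ge1$, define

$$\kappa_w(\theta)=\min\Big\{\sum_j w(\ell_j)^\theta:\ \sum_j\ell_j=U+1,\ \ w(\ell_j)<\infty\Big\},\qquad
\Phi_w(T)=\max_{0\le\theta\le\Theta}\frac{\kappa_w(\theta)^n}{T^{\theta}}.\tag{4}$$

The minimum is over all ways to write $U+1$ as a sum of positive integers. Changing $T$ by a factor $\gamma\ge1$ changes $\Phi_w(T)$ by at most a factor $\gamma^\Theta$.

The lower bound below is the usual product argument for fractional covers. The upper bound uses a smoothed form of Hopf's formula [13] as a potential.

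**Proposition 4** *Every cover of $Q\cap\mathbb Z^n$ by boxes in $Q$ of weight at most $T$ has at least $\Phi_w(T)$ members. Some branching tree has at most $e^{O(\sqrt n)}\Phi_w(T)$ leaves, all of weight at most $T$.*

*Proof* Fix $\theta$. Consider the linear program that covers $\{0,\dots,U\}$ by integer intervals $I$ of finite weight, at cost $w(|I|)^\theta$. Its matrix is an interval matrix, so it has an integral optimum. An integral cover can be trimmed to a partition at no extra cost, so the optimal value is $\kappa_w(\theta)$.

By duality, there is a measure $\mu\ge0$ of total mass $\kappa_w(\theta)$ with $\mu(I)\le w(|I|)^\theta$ for all these intervals. The product measure has total mass $\kappa_w(\theta)^n$, and gives each box of the cover mass at most $T^\theta$. This proves the lower bound.

For the upper bound, let $H$ be the least concave majorant of $\ln\kappa_w$ on $[0,\Theta]$. For $L\in\mathbb R$, put

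$$\psi_j(L)=\max_{0\le\theta\le\Theta}\big\{jH(\theta)-\theta L-\sqrt n\,\theta^2\big\},$$

and let $\theta^*=\theta^*(j,L)$ be the maximizer. By strong concavity, the expression in braces is at most $\psi_j(L)-\sqrt n(\theta-\theta^*)^2$. Consequently

$$\psi_j(L-\delta)\le\psi_j(L)+\theta^*\delta+\frac{\delta^2}{4\sqrt n}.\tag{5}$$

Evaluating the maximum that defines $\psi_{j+1}(L)$ at $\theta^*$ gives

$$\psi_{j+1}(L)\ge\psi_j(L)+\ln\kappa_w(\theta^*).\tag{6}$$

Process the coordinates in order, starting with $L=\ln T$. At a node with $j+1$ unprocessed coordinates, split the next one into intervals whose sizes $\ell_i$ attain $\kappa_w(\theta^*(j,L))$. Give the $i$th child the value $L-\ln w(\ell_i)$. By (5) and (6),

$$\sum_i e^{\psi_j(L-\ln w(\ell_i))}\le e^{O(1/\sqrt n)}\,e^{\psi_{j+1}(L)}.$$

After $n$ steps, the resulting boxes $B$, with values $L_B$, satisfy

$$\sum_B e^{\psi_0(L_B)}\le e^{O(\sqrt n)}e^{\psi_n(\ln T)}\le e^{O(\sqrt n)}\Phi_w(T).\tag{7}$$

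The last inequality holds because the affine function $(\ln\Phi_w(T)+\theta\ln T)/n$ majorizes $\ln\kappa_w$, and hence $H$.

The box $B$ has weight $Te^{-L_B}$, which exceeds the budget if $L_B<0$. Splitting a side of weight greater than 1 into single values at least halves the weight, and creates at most $U+1$ pieces. So $B$ can be split into at most $(U+1)\max\{1,e^{-\Theta L_B}\}$ boxes within the budget.

Taking $\theta=0$ and $\theta=\Theta$ in the definition of $\psi_0$ bounds this number by $(U+1)e^{\Theta^2\sqrt n+\psi_0(L_B)}$. Now apply (7). ∎

### 4.2 The trade-off

Define $\Phi(n,t)=\Phi_w(T)$, where $w$ and $T$ are given by Table 2.

**Table 2** Weights and budgets

| Terms | Disjunctions | $w(1),w(2),w(3)$ | $w(s)$ for $s\ge4$ | $T$ |
|---|---|---|---|---|
| $t\le n+1$ | either kind | $1,1,2$ | $\infty$ | $2^{t-1}$ |
| $t>n+1$ | variable | $1,1,1$ | $s-2$ | $t$ |
| $t>n+1$ | convex | $1,1,1$ | $2$ | $t$ |

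**Theorem 1** *Fix $U$ and one of the two kinds of disjunction.*

(a) *For all $n$ and $t\ge2$, there is a first-stage tree with at most $e^{O(\sqrt n)}\Phi(n,t)$ leaves that has the following property. For every instance satisfying A1–A2, every leaf $B$ and every scenario $\omega$, finitely many cuts from $t$-term disjunctions give $\operatorname{conv}\mathcal Z(B,\omega)$.*

(b) *For every $n\ge2$, there is a one-scenario instance of size polynomial in $n$ that satisfies A1–A2, has $c=0$, and has $f(x,\omega)=0$ for all real $x\in Q$. For every $t\ge2$, each derivation that proves its optimality with $t$-term disjunctions has at least $n^{-O(1)}\Phi(n,t)$ leaves.*

For the instance in (b), the convexification in (a) proves optimality. The two bounds therefore match on this instance.

*Proof* (a) On a leaf $B$, assumption A2 and at most $2n$ two-term cuts give $y\in B$. We can then apply Proposition 2 to $(y,v)$, treating $x$ as continuous. The relevant parameters are $a(B)$, $b(B)$ and $\nu(B)$.

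If $t\le n+1$, take the tree of Proposition 4 with budget $2^{t-1}$. Its leaves have $b=0$ and $a\le t-1$, so part 1 of Proposition 2 applies.

If $t>n+1$, use the budget $\max\{1,t/(2n+1)\}$. This changes $\Phi_w$ by a polynomial factor. When $t<2n+1$, all leaves have $b=0$, and part 1 applies again. Otherwise the weight of a leaf, which is $\nu$ or $2^b$, is at most $t/(2n+1)$. The weight plus $2n$ is then at most $t$, so part 2 or part 3 applies.

(b) We let binary recourse variables select a member of $\mathcal G$. The vector $v$ consists of binaries $\alpha_1,\alpha_2,\alpha_3$, $\beta_i$, $\gamma_{ij}$ and $\delta_i$, with

$$\alpha_1+\alpha_2+\alpha_3=1,\qquad\sum_i\beta_i=1,\qquad\sum_{j=0}^U\gamma_{ij}=1\quad(i=1,\dots,n).$$

They encode the type of function, the index $h$, the point $p_i=\sum_jj\gamma_{ij}$ and the set $J$, respectively. Put $u=y-p$ and $M=4nU$, and let $\sigma,\rho_i,z\in[-M,M]$ be continuous. The recourse problem minimizes $z$ subject to A2 and

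$$\begin{aligned}
&|\sigma-u_i|\le M(1-\beta_i),\\
&\rho_i\ge\big|u_i-\tfrac{\sigma+1}2\big|-\tfrac12-M(1-\delta_i),\qquad \rho_i\ge-M\delta_i,\\
&z\ge g_1(y)-M(1-\alpha_1),\qquad z\ge g_2(y)-M(1-\alpha_2),\\
&z\ge\max\Big\{|\sigma|-1,\sum_i\rho_i\Big\}-M(1-\alpha_3).
\end{aligned}$$

These expand into $O(n)$ linear inequalities. For every admissible binary $v$ and every real $y\in Q$, the least feasible $z$ is $g(y)$, where $g$ is the selected function. Hence $f\ge0$. Rounding $x$ to $y$ and selecting $g_1$ with $p=y$ shows that $f=0$ on $Q$.

Let $B$ be a leaf of a derivation that proves optimality. We claim that

$$a(B)\le t-1,\qquad 2^{b(B)}\le4t,\qquad\text{and, for variable disjunctions,}\quad \nu(B)\le nUt.\tag{8}$$

Otherwise, take $g$ and $K$ from Proposition 3, and let $\bar v$ select $g$. The map $y\mapsto(y,y,\bar v)$ sends each integer point of $B$ to the integer part of a feasible solution of the leaf. So the preimages of the terms of any disjunction on the path cover $B\cap\mathbb Z^n$. These preimages are convex, and they are boxes or empty if the terms are boxes. One of them must meet $\operatorname{ri}K$. Proposition 1, applied to the image of $K$, then gives a negative bound at the leaf. This contradiction proves (8).

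For $t>n+1$, the result follows from (8) and Proposition 4 with budget $nUt$ or $4t$. For $t\le n+1$, split every side with at least four values into single values. By (8), this multiplies the number of boxes by at most $(U+1)^{\log_2(4n+4)}=n^{O(1)}$. The new boxes have weight at most $2^{t-1}$, and Proposition 4 applies again. ∎

### 4.3 Branching on all integer variables, with split cuts

The instance above relies on recourse variables that the first-stage tree cannot branch on. We now show, for $U=5$, that lifting this restriction does not improve the exponential rate for variable disjunctions. The rate is also unchanged if we allow convex disjunctions with few terms, such as those behind split and Gomory mixed-integer cuts.

**Theorem 2** *Let $n\ge3$, let $r$ be an integer with $2\le r\le n/\ln n$, and put $E=(rn^2\ln n)^{1/3}$. There is a mixed-integer program with variables $y\in\{0,\dots,5\}^n$, one continuous variable and $O(n)$ constraints that has the following property. Consider a derivation that branches on any of the $y_i$, and uses both $t$-term variable disjunctions and $r$-term convex disjunctions. If it proves optimality, then its number of leaves is at least*

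$$e^{-O(E)}\,3^n(2/3)^{t-1}\quad\text{if }t\le n+1,\qquad\quad e^{-O(E)}\,2^n/\sqrt t\quad\text{if }t>n+1.$$

Note that $E=o(n)$ whenever $r=o(n/\ln n)$.

*Proof* Let $k=\lceil(r^2n/\ln n)^{1/3}\rceil$. Then $k\le n$, and each of $k\ln n$, $\sqrt{nk\ln n}$ and $rn/k$ is $O(E)$. Divide the coordinates into groups $G_1,\dots,G_k$ whose sizes differ by at most one. Put

$$u_j(y)=\sum_{i\in G_j}y_i-\big\lfloor 5|G_j|/2\big\rfloor.$$

The program is

$$\min\Big\{z:\ z\ge\sum_{j}u_j(y),\quad z\ge-1-u_j(y)\ \ (j=1,\dots,k),\quad y\in\{0,\dots,5\}^n\Big\}.\tag{9}$$

As for $g_2$, its optimal value is 0. We will twice use the fact that a sum of independent uniform variables on integer intervals has a symmetric unimodal distribution.

*Step 1: many points lie in nearly centered leaves.* Let $Y$ be uniform on $\{0,\dots,5\}^n$. Zero is a mode of each $u_j(Y)$, so $\Pr[u(Y)=0]\ge(5n+1)^{-k}$.

For a leaf $B$, let $\Delta(B)$ be the value of $\|u\|_1$ at the center of $B$. That center is $\mathbf E[Y\mid Y\in B]$. Let $B(Y)$ be the leaf containing $Y$, and put $\lambda=\sqrt{k\ln n/n}=O(1)$. Jensen's inequality and Hoeffding's lemma give

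$$\mathbf E\,e^{\lambda\Delta(B(Y))}\le\prod_j\mathbf E\,e^{\lambda|u_j(Y)|}\le2^ke^{\lambda k/2+25\lambda^2n/8}=e^{O(k\ln n)}.$$

By Markov's inequality, there is $\Delta_0=O(\sqrt{nk\ln n})$ such that

$$\Pr[\Delta(B(Y))>\Delta_0]\le\tfrac12(5n+1)^{-k}.$$

Call a leaf *central* if $\Delta(B)\le\Delta_0$ and it contains an integer point with $u=0$. The central leaves together contain at least $6^ne^{-O(E)}$ integer points.

*Step 2: centering a leaf.* Let $B$ be central. Removing an extreme value from one side moves the center of that side by $1/2$. Since $B$ contains a point with $u=0$, we can make $u$ vanish at the center by $2\Delta(B)$ such removals. Each removal lowers $a$ by at most one, and $\nu$ by at most a factor of two.

Next, within each group, fix the sides with two values alternately at their lower and upper values. Call the resulting box $B'$. Its center has $|u_j|\le1/2$ for all $j$, and

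$$a(B')\ge a(B)-O(E),\qquad \nu(B')\ge\nu(B)e^{-O(E)}.\tag{10}$$

Zero is a mode of each $u_j$ on the $\nu(B')$ integer points of $\operatorname{ri}B'$. Hence the set $I$ of those points with $u=0$ is nonempty, and $|I|\ge\nu(B')/(5n)^k$.

*Step 3: central leaves are small.* We claim that

$$a(B)\le t+O(E),\qquad \nu(B)\le t\,e^{O(E)}.\tag{11}$$

If fewer than $r$ groups contain a free coordinate of $B'$, then $a(B')\le r\lceil n/k\rceil$ and $\nu(B')\le4^{a(B')}$. In that case (10) gives (11).

Otherwise, let

$$K=\Big\{y\in B':\ u_j(y)\ge-1\text{ for all }j,\ \ \sum_ju_j(y)\le0\Big\}.$$

The supports of the constraints form a laminar family, so the matrix is totally unimodular and $K$ is integral. The least feasible $z$ is zero at the vertices of $K$ and negative on $\operatorname{ri}K$. For every $p\in I$ and every free coordinate $i$ of $B'$, the point $p-e_i/2$ lies in $\operatorname{ri}K$.

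Fix $p\in I$, and choose free coordinates $i_1,\dots,i_r$ from different groups. The midpoint of any two of $p,p-e_{i_1},\dots,p-e_{i_r}$ lies in $\operatorname{ri}K$. So every $r$-term convex disjunction on the path has a term that meets $\operatorname{ri}K$. By Proposition 1, some $t$-term variable disjunction on the path must avoid $\operatorname{ri}K$.

No term of that disjunction contains two points of $I$, as in Proposition 3(i). No term contains two of the points $p$ and $p-e_i$ with $i$ free, since it would then contain some $p-e_i/2$. Hence $t\ge\max\{|I|,\,a(B')+1\}$, and (10) again gives (11).

*Step 4: counting.* A side with $s\le2$ values contributes at most 2 to the number of integer points of $B$. For $3\le s\le6$ we have $s\le3\sqrt{s-2}$. Therefore

$$|B\cap\mathbb Z^n|\le2^n(3/2)^{a(B)}\sqrt{\nu(B)}.$$

For a central leaf, (11) bounds this by $3^n\sqrt t\,e^{O(E)}$. If $t\le n+1$, it also bounds it by $2^n(3/2)^{t-1}e^{O(E)}$. Dividing the count of Step 1 by these bounds proves the theorem. ∎

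## 5 Illustrative examples

**Example 1** Let $n=U=2$, and take $g_2$ with $p=(1,1)$. We minimize $z$ subject to $z\ge-y_1$, $z\ge-y_2$ and $z\ge y_1+y_2-2$. This is essentially the example of [5]. By Propositions 1 and 3, two-term cuts never prove $z\ge0$. The three terms

$$\{y_1=0\},\qquad\{y_1\ge1,\ y_2=0\},\qquad\{y_1\ge1,\ y_2\ge1\}$$

prove it at once. They are two pieces of the boundary and one orthant, as in part 1 of Proposition 2.

**Example 2** Let $U=5$. The three rows of Table 2 give

$$\kappa_w(\theta)=\min\{3,2^{1+\theta}\},\qquad\min\{2,4^\theta\},\qquad\min\{2,2^\theta\}.$$

Substituting these in (4) gives the entries of Table 1.

Here simple trees are optimal up to polynomial factors. For $t\le n+1$, split $t-1$ coordinates into two triples and the others into three pairs. For larger $t$, leave $j$ coordinates whole and split the others into triples. With variable disjunctions, take the largest $j\le n$ with $4^j+2n\le t$, or $j=0$ if there is none. With convex disjunctions, replace $4^j$ by $2^j$.

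By Proposition 2, the same trees also work for any bounded mixed-integer program with $n$ integer variables in $\{0,\dots,5\}$. Theorem 2 with $r=t=2$ then settles the case of variable branching with arbitrarily many split cuts. The worst-case number of leaves needed for an exact proof of optimality is $3^{n-o(n)}$.

**Example 3** Let $U=6$ and $t>n+1$, with variable disjunctions. Then $\kappa_w(\theta)=\min\{5^\theta,1+2^\theta,3\}$. The logarithm of each piece is convex, so the maximum in (4) occurs at an endpoint or a breakpoint. Let $\theta_1\approx0.564$ solve $5^\theta=1+2^\theta$. We obtain

$$\Phi(n,t)=\max\big\{1,\ (5^n/t)^{\theta_1},\ 3^n/t\big\}.$$

The exchange rate between nodes and terms now changes along the curve. The reason is that the split $7=4+3$ leaves different budgets in the two children.

## 6 Conclusion

Finite convergence with general-integer recourse has a worst-case cost that no choice of variable branchings and disjunctive cuts can avoid. Ternary variables need exactly $n+1$ terms. From four values on, either the tree or the disjunctions must be exponentially large, and Theorem 1 gives the optimal exchange rate between them.

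The results concern exact termination in the given formulation. With a positive tolerance, two-term cuts suffice to approximate the hull [17]. After a binary expansion, they suffice to reach it [2]. The upper bounds do not limit the number of cuts. They give the convex hull of each scenario separately, so a problem with several scenarios, or with a fractional master solution, may need further first-stage branching. We have not determined the trade-off for branching on general hyperplanes, or the analogue of Theorem 2 for every $U$.
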